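# The Behrens–Fisher Problem for Fréchet Means of Positive Definite Matrices: A Logarithmic Sample-Size Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brain connectomes are $p\times p$ positive definite matrices, and studies that compare them often have far fewer subjects than dimensions. We test the equality of two affine-invariant Fréchet means from $n$ observations per group. No parametric model is assumed, and the two distributions may differ under the null hypothesis. We assume that the log-eigenvalues of each observation relative to its mean are bounded by $\kappa\ge1$, and that the tangent covariances have Hilbert–Schmidt norm at most $\gamma\in[\kappa^2/p,\,p\kappa^2]$. We prove that if $n\ge C\kappa^2\log p$, the minimax squared separation is of order $\gamma/n$, as in Euclidean space. This sample size is necessary up to a constant: for $\kappa\ge25$, large $p$ and $\gamma=\sqrt p\,\kappa^2$, every test loses a power of $p$ when $n\le c\kappa^2\log p$. The optimal test is a jackknife of order $\log p$. Its analysis rests on a theorem that the Fréchet mean is holomorphic in the underlying measure, with a radius independent of $p$. Curvature bounds alone do not give the Euclidean rate. For every $n$, there are Hadamard manifolds of bounded curvature on which it fails by nearly the square root of the dimension.

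## 1. Introduction

Imaging studies such as the Human Connectome Project summarize each subject by a symmetric positive definite matrix. Before data from two sites are pooled, one would like to know whether their centers agree. The usual center is the Fréchet mean for the affine-invariant Riemannian metric on the space $\mathrm{SPD}_p$ of such matrices. The comparison is hard for two reasons. A parcellation with $p=116$ regions gives a manifold of dimension $6{,}786$, while a site contributes a few hundred subjects at most. Also, two sites can have the same center and different variability, so that their labels are not exchangeable.

Fréchet ANOVA (Dubey and Müller, 2019) compares groups in general metric spaces. Escobar and Harezlak (2025) proposed a version of Wilks' Lambda for $\mathrm{SPD}_p$, and argued that a test gains power by using the particular geometry of its sample space. Their asymptotic theory keeps the dimension fixed and assumes a normal model with a common covariance. At connectome dimensions they use permutations, which require identical distributions under the null hypothesis. They leave open the behavior of tests under weaker distributional assumptions.

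Wald tests allow unequal distributions, but their theory concerns a fixed manifold (Bhattacharya and Patrangenaru, 2005; Pal, 2026). Dimension-free guarantees are available for estimation. If $\Gamma$ is the tangent covariance, the sample Fréchet mean has mean squared error at most $\operatorname{tr}\Gamma/n$ (Le Gouic et al., 2023; see Schötz, 2026, for extensions). Squared distances of that order can therefore be detected.

In Euclidean space, testing is much easier than estimation. Squared distances of order $\|\Gamma\|_{\mathrm{HS}}/n$ are detectable (Chen and Qin, 2010), which for an isotropic covariance on symmetric matrices is smaller by a factor of order $p$. The Euclidean argument uses the unbiasedness of the sample mean. A sample Fréchet mean generally has a bias of order $1/n$, and over $p$ directions these biases can accumulate to a squared norm of order $p/n^2$.

We determine the sample size at which the Euclidean rate becomes available on $\mathrm{SPD}_p$. Suppose that the relative log-eigenvalues are bounded by $\kappa\ge1$ and that $\|\Gamma\|_{\mathrm{HS}}\le\gamma$, where $\kappa^2/p\le\gamma\le p\kappa^2$. The threshold is

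$$n\asymp\kappa^2\log p .$$

Above it, an affine-invariant test attains the rate $\gamma/n$. Below it, for $\kappa\ge25$, large $p$ and $\gamma=\sqrt p\,\kappa^2$, every test loses a power of $p$.

The test uses the generalized jackknife of Schucany, Gray and Owen (1971). High-order bias correction has been studied by Jiao and Han (2020), Koltchinskii (2022), and Chang and Kuchibhotla (2026), and for smooth functions of empirical measures by Chassagneux, Szpruch and Tse (2022). For general estimating equations in dimension $D$, the jackknife theory of Lin et al. (2024) requires roughly $n\ge D^{3/2}$. A logarithmic sample size is possible here because of a special property of $\mathrm{SPD}_p$: all derivatives of the Fréchet mean with respect to the distribution obey bounds that do not depend on $p$.

Section 2 introduces the model and the statistic. Section 3 states the results, and Section 4 gives a calibration that does not use $\gamma$. Section 5 discusses limitations. The proofs are in the appendices.

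## 2. A Jackknifed Two-Sample Statistic

### 2.1. The model

We write $\|\cdot\|$ for the operator norm of a matrix and for the total variation norm of a measure. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. For a random symmetric matrix $W$, let $S(W)$ be its second-moment operator $u\mapsto\mathbb E[\langle W,u\rangle W]$. The Hilbert–Schmidt norm of such an operator is $\|\cdot\|_{\mathrm{HS}}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $p\ge2$ and $\kappa\ge1$.

The affine-invariant distance is $d(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|_F$. A compactly supported law $P$ has a unique Fréchet mean $b=b(P)$, which lies in every closed geodesically convex set containing the support (Sturm, 2003). It is characterized by the Karcher equation

$$\mathbb EY=0,\qquad Y=\log(b^{-1/2}Xb^{-1/2}),\quad X\sim P .$$

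The tangent covariance is $\Gamma=S(Y)$. Our model is

$$\mathcal P(\kappa,\gamma)=\{P:\ \|Y\|\le\kappa\text{ almost surely},\ \|\Gamma\|_{\mathrm{HS}}\le\gamma\}.$$

It is invariant under congruence and inversion. The first condition implies $\|\Gamma\|_{\mathrm{HS}}\le\operatorname{tr}\Gamma\le p\kappa^2$.

Let $H$ be the Hessian of $\frac12\mathbb E\,d^2(\cdot,X)$ at $b$, in the coordinates of $Y$. For a single observation, the Hessian has eigenvalues $x\coth x$, where $2x$ ranges over the differences of eigenvalues of $Y$. Hence $I\preceq H\preceq(1+\kappa)I$.

We observe independent samples of size $n$ from $P_1,P_2\in\mathcal P(\kappa,\gamma)$, with means $b_1,b_2$, and test

$$H_0:\ b_1=b_2\qquad\text{against}\qquad H_1:\ d(b_1,b_2)\ge\theta .$$

The *minimax separation* $\theta_*$ is the infimum of the $\theta$ for which some test has worst-case Type I and Type II error probabilities summing to at most $1/4$.

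### 2.2. Test statistic

Fix an integer $q\ge2$ with $4q\le n$. From each group take two disjoint subsamples of size $m=2q\lfloor n/(4q)\rfloor\ge n/4$. Divide a subsample into $2q$ equal blocks. Let $A_j$ be the arithmetic average of the sample Fréchet means of all unions of $j$ blocks. The jackknifed mean is

$$Z=\sum_{j=q+1}^{2q}c_jA_j,\qquad c_j=\prod_{\substack{q<i\le2q\\ i\ne j}}\frac{j}{j-i}. \tag{1}$$

For group $l$, compute $Z_l$ from the first subsample and $Z_l'$ from the inverses of the matrices in the second. They estimate $b_l$ and $b_l^{-1}$. The statistic is

$$T=\operatorname{tr}\big[(Z_1-Z_2)(Z_2'-Z_1')\big]. \tag{2}$$

It is invariant under congruence of the data. Its target is

$$J=\operatorname{tr}\big[(b_1-b_2)(b_2^{-1}-b_1^{-1})\big]=\sum_i(\lambda_i+\lambda_i^{-1}-2)\ \ge\ d^2(b_1,b_2),$$

where the $\lambda_i$ are the eigenvalues of $b_1^{-1}b_2$. We work under the conditions

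$$2^q\ge p\max(1,\kappa^2/\gamma),\qquad n\ge C_0\kappa^2q, \tag{3}$$

with $C_0$ a sufficiently large absolute constant. If $\gamma\ge\kappa^2/p$, one can take $q=\lceil2\log_2p\rceil$. Then (1) involves at most $4p^4$ Fréchet means.

## 3. Finite-Sample Theory

The argument has two steps. First, we continue the Karcher equation to complex matrices, where its vector field points strictly into a fixed domain, however dispersed the data are. This bounds every derivative of the mean. Second, these bounds control the von Mises expansion of the sample mean up to order $\log p$. The jackknife turns each term of that expansion into a centered U-statistic.

### 3.1. Behavior of the statistic

**Theorem 3.1 (Dimension-free analyticity).** *Let $\mathcal X=\{X\in\mathrm{SPD}_p:\|\log X\|\le\kappa\}$, and let $P$ be a law on $\mathcal X$ with $b(P)=I$. On the ball $\|\nu\|<2^{-12}/\kappa$ of complex measures on $\mathcal X$, there is a holomorphic family $\mathcal K(\nu)$ of linear operators on complex symmetric matrices such that*

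$$b(P+\nu)=I+\mathcal K(\nu)\int\log X\,d\nu(X) \tag{4}$$

*whenever $P+\nu$ is a probability measure. Each $\mathcal K(\nu)$ has norm at most $2^{10}$ with respect to both $\|\cdot\|$ and $\|\cdot\|_F$, and $\mathcal K(0)=H^{-1}$.*

The closest earlier results that we know concern the real theory. They are analyticity of the Karcher mean in its matrix arguments (Lawson, 2019) and contraction of its gradient flow in the Thompson metric (Lim and Pálfia, 2017).

**Theorem 3.2 (The jackknifed mean).** *Let $P\in\mathcal P(\kappa,\gamma)$ and assume (3). Put $\zeta=b^{-1/2}Zb^{-1/2}-I$, and let $\bar Y$ be the average of the $m$ tangent vectors of the subsample. Then*

$$\|\mathbb E\zeta\|_F^2\le p\Big(\frac{C\kappa^2q}{n}\Big)^q,\qquad \|S(\zeta-H^{-1}\bar Y)\|_{\mathrm{HS}}\le\frac{C\kappa^2\gamma}{n^2},\qquad \|\mathbb E\zeta^2\|\le\frac{C\kappa^2}{n}.$$

*In particular, $\|S(\zeta)\|_{\mathrm{HS}}\le C\gamma/n$.*

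**Theorem 3.3 (The statistic).** *Let $P_1,P_2\in\mathcal P(\kappa,\gamma)$ and assume (3). Then*

$$\big(\mathbb E(T-J)^2\big)^{1/2}\le C_1\Big(\frac\gamma n+\sqrt{\frac{\gamma J}{n}}+\frac{\kappa J}{\sqrt n}\Big)$$

*for an absolute constant $C_1$. Consequently, the test that rejects when $T>C_1\gamma/(n\sqrt\alpha)$ has level at most $\alpha$.*

**Remark 3.4.** The normal model $Y\sim N(0,\Gamma)$ is covered by truncation, with arbitrary and unequal covariances. Let $\varepsilon\le1/2$, and take $\kappa\ge\mathbb E\|Y\|+\sqrt{2\lambda_{\max}(\Gamma)\log(n/\varepsilon)}$ for both groups. Conditioning on $\|Y\|\le\kappa$ preserves the Fréchet mean by symmetry and at most doubles $\Gamma$. By Gaussian concentration, it changes each error probability by at most $2\varepsilon$.

### 3.2. Minimax separation

The following is the main result.

**Theorem 3.5 (Sample-size threshold).** *There are absolute constants $c,C,p_0$ with the following properties.*

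*(a) If $\kappa^2/p\le\gamma\le p\kappa^2$ and $n\ge C\kappa^2\log p$, then*
$$c\,\gamma/n\le\theta_*^2\le C\,\gamma/n .$$

*(b) Let $\kappa\ge25$, $p\ge p_0$ and $\gamma=\sqrt p\,\kappa^2$. If $n\le c\kappa^2\log p$, then*
$$\theta_*^2\ge p^{c}\,\gamma/n .$$

*(c) In the setting of (b), if $n\le c\kappa^2/\log^6p$, then*
$$\frac{c\,p\kappa^2}{n\log^4p}\le\theta_*^2\le\frac{C\,p\kappa^2}{n}.$$

In the regime of (c), comparing the two sample Fréchet means directly is already optimal up to logarithms.

The obstruction in (b) is that two real distributions with different means can have Karcher equations that share a *complex* root. Such a pair lies on the analytic continuation of the null hypothesis. Because the likelihood is entire in the parameters, this pair is hard to separate from mixtures of null pairs.

### 3.3. Comparison with general Hadamard manifolds

The space $\mathrm{SPD}_p$ has bounded nonpositive curvature, and for bounded $\kappa$ the Hessians above are bounded. These two facts do not suffice for Theorem 3.5(a).

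**Proposition 3.6.** *For every sufficiently large $r$ and every $n\ge1$, there is a Hadamard manifold of dimension $2r$, with sectional curvature in $[-1,0]$, carrying a family of finitely supported laws with the following properties. Each law has $\|\Gamma\|_{\mathrm{HS}}\le\sqrt r$, and the Hessian of $\frac12d^2(\cdot,X)$ at its mean lies between $I$ and $3I$ almost surely. The minimax squared separation over the family is at least $c\,r/(n\log^4r)$.*

## 4. Inference by Signs

The critical value in Theorem 3.3 involves $\gamma$. Under a moment condition, the sign of $T$ is enough. This follows the sample-splitting ideas of Kim and Ramdas (2024) and Kuchibhotla, Balakrishnan and Wasserman (2024).

**Proposition 4.1.** *Suppose that $b_1=b_2$, that $\|Y_l\|\le\kappa$ almost surely, and that (3) holds with $\gamma=\max_l\|\Gamma_l\|_{\mathrm{HS}}>0$. Suppose also that $\mathbb E|\langle u,Y_l\rangle|^3\le\tau(\mathbb E\langle u,Y_l\rangle^2)^{3/2}$ for all $u$ and $l=1,2$. Then*

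$$\big|\mathbb P(T>0)-\tfrac12\big|\le C\big(\tau/\sqrt n+(\kappa^6/n)^{1/5}\big).$$

Split the data into a fixed number $R$ of equal parts, each satisfying (3), and reject when all $R$ statistics are positive. If $\tau^2+\kappa^6=o(n)$, the size tends to $2^{-R}$. By Theorem 3.3, the power tends to one if, in addition, $n\,d^2(b_1,b_2)/\gamma\to\infty$. No covariance or Hessian has to be estimated.

## 5. Discussion

Escobar and Harezlak asked what is gained by using the specific geometry of $\mathrm{SPD}_p$. For bounded log-eigenvalues, our results give a quantitative answer. The Euclidean testing rate holds with a sample size logarithmic in the dimension, even when the two distributions differ under the null hypothesis. No guarantee based only on bounds for the curvature, the Hessians and the covariances can achieve this. A fixed number of groups can be handled by pairwise comparisons.

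The results have several limitations. The constants are large and the jackknife is expensive, so we make no claim about performance at current cohort sizes. Heavy-tailed laws are not covered. Necessity of the threshold is proved for $\gamma=\sqrt p\,\kappa^2$ and $\kappa\ge25$, using block-diagonal laws, and more restricted models may need fewer observations. Finally, the exact rate between the regimes of Theorem 3.5(a) and (c) remains open.

## Appendix A. Analyticity of the Fréchet mean

Let $\mathcal S$ be the space of complex symmetric $p\times p$ matrices. For $M\in\mathcal S$, the matrix $\operatorname{Re}M=(M+M^*)/2$ is real symmetric. If $\operatorname{Re}M\succeq aI$ with $a>0$, then $\|M^{-1}\|\le1/a$.

Write $M:N=(M^{-1}+N^{-1})^{-1}$ for the parallel sum. For $\operatorname{Re}M\succ0$, define

$$V_X(M)=\int_0^\infty\Big(\frac{M:tX}{t}-\frac{M}{1+t}\Big)dt,\qquad V_\nu=\int V_X\,d\nu(X).$$

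The integral converges locally uniformly, so $V_X$ is holomorphic. For real $M$, simultaneous diagonalization gives $V_X(M)=M^{1/2}\log(M^{-1/2}XM^{-1/2})M^{1/2}$, the Riemannian logarithm. By analytic continuation from real $M$,

$$V_{X^{-1}}(M^{-1})=-M^{-1}V_X(M)M^{-1}. \tag{5}$$

Set

$$\mathcal D=\{M\in\mathcal S:\ \operatorname{Re}M\succ\tfrac12I,\ \operatorname{Re}M^{-1}\succ\tfrac12I\}.$$

The second condition is equivalent to $\|M-I\|<1$. Thus $\mathcal D$ is a bounded convex neighborhood of $I$, invariant under inversion. On its closure, $\|M^{\pm1}\|\le2$. Let $P$ be as in Theorem 3.1.

**Lemma A.1.** *Let $M\in\overline{\mathcal D}$.*

*(i) For $X\in\mathcal X$, we have $\|V_X(M)\|\le12\kappa$.*

*(ii) If $x$ is a real unit vector with $x^\top(\operatorname{Re}M)x=\frac12$, then $\operatorname{Re}x^\top V_P(M)x\ge\frac12\log2$.*

*Proof.* (i) For $t\le e^\kappa$, the integrand has norm at most $(t/2+e^{-\kappa})^{-1}+2/(1+t)$. This contributes at most $6\kappa+1$. For $t\ge e^\kappa$, use $M:tX=M-M(M+tX)^{-1}M$. The integrand then has norm at most $(4e^\kappa+2)/t^2$, which contributes at most $5$.

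(ii) Let $N\succ0$ be real and $L=N(M+N)^{-1}$. Since $LM=(I-L)N=M:N$,

$$\operatorname{Re}(M:N)=L(\operatorname{Re}M)L^*+(I-L)N(I-L)^*\succeq(\tfrac12I):N .$$

The inequality uses the formula $v^*(A:N)v=\min_{y+z=v}(y^*Ay+z^*Nz)$ for positive $A,N$ (Anderson and Duffin, 1969). Inequalities of this kind for accretive operators appear in Raïssouli, Moslehian and Furuichi (2017). Integration in $t$ gives

$$\operatorname{Re}x^\top V_X(M)x\ge x^\top V_X(\tfrac12I)x=\tfrac12x^\top\log(2X)x .$$

Now integrate over $P$ and use $\int\log X\,dP=0$. ∎

We use the several-variable Rouché principle (Aizenberg and Yuzhakov, 1983, §2). Suppose that a map from a bounded domain in $\mathbb C^N$ to $\mathbb C^N$ is holomorphic, continuous on the closure, and nonzero on the boundary. Then it has finitely many zeros. Their multiplicities are positive and sum to the topological degree. Multiplicity one means that the derivative is invertible.

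**Lemma A.2.** *Let $U:\overline{\mathcal D}\to\mathcal S$ be continuous, holomorphic in $\mathcal D$, and satisfy $\sup\|U\|<1/16$. Then $V_P+U$ has exactly one zero in $\mathcal D$. The derivative there is invertible, and the zero depends holomorphically on $U$.*

*Proof.* We compare $V_P+U$ with the field $I-M$. At a boundary point $M$, one of the following holds for some real unit vector $x$.

*Case 1: $x^\top(\operatorname{Re}M)x=\frac12$.* The functional $F\mapsto\operatorname{Re}x^\top Fx$ is at least $\frac12\log2-\frac1{16}>0$ on $V_P+U$. It equals $\frac12$ on $I-M$.

*Case 2: $x^\top(\operatorname{Re}M^{-1})x=\frac12$.* Use the functional $F\mapsto-\operatorname{Re}x^\top M^{-1}FM^{-1}x$. By (5) and Lemma A.1(ii) for the law of $X^{-1}$, it is at least $\frac12\log2-\frac14>0$ on $V_P+U$. Write $M^{-1}=A+iB$ with $A,B$ real. Then $Ax=x/2$, and the value on $I-M$ is $\frac14+|Bx|^2>0$.

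In both cases, the segment between the two fields avoids zero. The degree is therefore that of $I-M$, which is one. Holomorphic dependence follows from the implicit function theorem. ∎

*Proof of Theorem 3.1.* For $\|\nu\|<2^{-12}/\kappa$ and $W\in\mathcal S$ with $\|W\|<1/32$, apply Lemma A.2 to $U=V_\nu-V_\nu(I)+W$. We obtain a holomorphic solution $M(\nu,W)\in\mathcal D$ of

$$V_{P+\nu}(M)=V_\nu(I)-W,\qquad M(\nu,0)=I .$$

Here $V_\nu(I)=\int\log X\,d\nu$ has norm less than $2^{-12}$. Define

$$\mathcal K(\nu)=\int_0^1D_WM(\nu,sV_\nu(I))\,ds .$$

The right side of (4) is then $M(\nu,V_\nu(I))$, the unique zero of $V_{P+\nu}$ in $\mathcal D$. For real $\nu$ this zero is real, by uniqueness and conjugation. This proves (4). Also, $\mathcal K(0)=-DV_P(I)^{-1}=H^{-1}$.

Fix $W=sV_\nu(I)$ and put $\mathcal G=DV_{P+\nu}(M)$, so that $D_WM=-\mathcal G^{-1}$. Since $\|M-I\|<1$ throughout $\|W\|<1/32$, Cauchy's estimate bounds $\mathcal G^{-1}$ by $2^6$ for the operator norm.

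For the Frobenius norm, put $V=V_{P+\nu}(M)=(1-s)V_\nu(I)$, and consider

$$\mathcal Nu=\mathcal Gu-\tfrac12(uM^{-1}V+VM^{-1}u).$$

For real $M$ and a point mass, this is the covariant derivative of a gradient field. It is therefore symmetric for the bilinear form $\operatorname{tr}(M^{-1}uM^{-1}v)$. The symmetry extends to complex $M$ by analytic continuation, and to complex measures by linearity.

For every Schatten norm, $\mathcal N-\mathcal G$ has norm at most $2^{-11}$. Hence $\mathcal N^{-1}$ is bounded by $2^7$ for the operator norm. By symmetry, trace duality and $\|M^{\pm1}\|\le2$, it is bounded by $2^{11}$ for the trace norm. Extend it to all matrices by first applying $u\mapsto(u+u^\top)/2$. Riesz–Thorin interpolation for Schatten classes bounds it by $2^9$ for the Frobenius norm. A Neumann series then bounds $\mathcal G^{-1}$ by $2^{10}$. ∎

We record the consequences. Cauchy's estimate on a polydisc, with $k^k\le e^kk!$, gives for $\|\nu_i\|\le2$

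$$\|D^kb(P)[\nu_1,\dots,\nu_k]\|\le k!(C\kappa)^k,\qquad \|D^k\mathcal K(0)[\nu_1,\dots,\nu_k]\|_{F\to F}\le C\,k!(C\kappa)^k. \tag{6}$$

Now let $Q$ be any law on the geodesically convex set $\mathcal X$, so that $b(Q)\in\mathcal X$. After congruence by $b(Q)^{-1/2}$, Theorem 3.1 applies with $2\kappa$. Since $\|B^{1/2}UB^{1/2}\|_F\le\|U\|\,\|B\|_F$ for $B\succ0$, we get

$$\|D^kb(Q)[\nu_1,\dots,\nu_k]\|_F\le k!(C\kappa)^k\|b(Q)\|_F. \tag{7}$$

A measure enters these derivatives only through $V_\nu$, and $X\mapsto V_X$ is continuous in the supremum norm on $\overline{\mathcal D}$. The derivatives therefore commute with integration in each argument. In particular, an argument $\delta_X-P$ averages to zero over $X\sim P$.

## Appendix B. The jackknifed mean

By congruence we may assume $b(P)=I$. Write $\xi_i=\delta_{X_i}-P$, and let $\hat P_N$ be the empirical measure of $N$ observations.

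**Lemma B.1 (von Mises expansion).** *If $N\ge C\kappa^2q$, then*

$$b(\hat P_N)=\sum_{k<q}\frac1{k!}D^kb(P)\big[(\hat P_N-P)^{\otimes k}\big]+R_N,\qquad \mathbb E\|R_N\|_F^2\le p\Big(\frac{C\kappa^2q}{N}\Big)^q .$$

*Proof.* For $\mathbf t\in[0,1]^N$, put $f(\mathbf t)=b(P+N^{-1}\sum_it_i\xi_i)$ and $\varphi=\|f\|_F^2$. By (7), every partial derivative of $f$ of order $k$ has Frobenius norm at most $k!a^k\|f\|_F$, where $a=C\kappa/N$.

It follows that $|\partial_i\varphi|\le2a\varphi$ and $|\partial_i^2\varphi|\le6a^2\varphi$. At $t_i=0$, the derivative $\partial_i\varphi$ is linear in $\xi_i$ and has mean zero. Taylor's formula, applied to one coordinate at a time, gives

$$\mathbb E\varphi(\mathbf t)\le p(1+3a^2e^{2a})^N\le2p .$$

Let $F(t)=f(t,\dots,t)$. Then

$$\|F^{(q)}(t)\|_F^2=\sum_{\mathbf i\in\{1,\dots,N\}^{2q}}g_{\mathbf i}(t,\dots,t),\qquad g_{\mathbf i}=\langle\partial_{i_1}\cdots\partial_{i_q}f,\ \partial_{i_{q+1}}\cdots\partial_{i_{2q}}f\rangle .$$

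Suppose that exactly $s$ indices occur once in $\mathbf i$. If $j$ is one of them, then $g_{\mathbf i}$ is linear in $\xi_j$ on the face $t_j=0$, so $\mathbb Eg_{\mathbf i}$ vanishes there. Thus $\mathbb Eg_{\mathbf i}(t,\dots,t)$ is the integral over $[0,t]^s$ of its mixed derivative in these $s$ variables. Leibniz's rule and $s\le2q$ give

$$|\mathbb Eg_{\mathbf i}|\le2p\,a^{2q+s}\sum_k\binom sk(q+k)!\,(q+s-k)!\le2p\,(q!)^2a^{2q}(6qa)^s .$$

Such a tuple has at most $v=\lfloor q+s/2\rfloor$ distinct entries. The number of these tuples is at most $\binom Nv v^{2q}\le(eN/q)^{q+s/2}(2q)^{2q}$. Therefore

$$\mathbb E\|F^{(q)}(t)/q!\|_F^2\le2p\,(4eNa^2q)^q\sum_{s\ge0}(36eNa^2q)^{s/2}\le p\,(C\kappa^2q/N)^q .$$

Finally, $R_N=\int_0^1q(1-t)^{q-1}F^{(q)}(t)/q!\,dt$, and Minkowski's inequality applies. ∎

*Proof of Theorem 3.2.* The $c_j$ are the Lagrange weights that evaluate a polynomial of degree less than $q$ at zero from its values at the points $1/j$. They satisfy

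$$\sum_j|c_j|\le\frac{(4q)^{q-1}}{(q-1)!}\le(4e)^q .$$

Apply Lemma B.1 to each union of blocks in (1). Let $\eta_1,\dots,\eta_{2q}$ be the empirical measures of the blocks minus $P$. Consider $1\le k<q$ and a tuple $(r_1,\dots,r_k)$ with $v$ distinct entries. In $A_j$, the term $D^kb(P)[\eta_{r_1},\dots,\eta_{r_k}]/k!$ has weight

$$\frac{j(j-1)\cdots(j-v+1)}{j^k\cdot 2q(2q-1)\cdots(2q-v+1)} .$$

This is a polynomial in $1/j$ of degree less than $q$. Its constant term vanishes unless $v=k$. Hence

$$\zeta=\sum_{k=1}^{q-1}U_k+R,\qquad \mathbb E\|R\|_F^2\le p\,(C\kappa^2q/m)^q. \tag{8}$$

Here $U_k$ is the average of $\psi_k=D^kb(P)[\xi_{i_1},\dots,\xi_{i_k}]/k!$ over all sets of $k$ observations from distinct blocks. There are $\binom{2q}k(m/2q)^k\ge(m/k)^k$ such sets. Each $\psi_k$ has conditional mean zero in each argument. Terms with different index sets are therefore uncorrelated, entry by entry. In particular $\mathbb E\zeta=\mathbb ER$, which proves the first bound.

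By (3), the remainder in (8) also satisfies

$$\mathbb E\|R\|_F^2\le Cp\,2^{-q}(\kappa^2/m)^2\le C\kappa^2\min(\kappa^2,\gamma)/m^2. \tag{9}$$

Differentiating (4) gives $U_1=H^{-1}\bar Y$ and $\psi_k=k^{-1}\sum_{i=1}^k\mathcal A_iY_i$. The operator $\mathcal A_i$ is $D^{k-1}\mathcal K(0)/(k-1)!$ evaluated at the other $k-1$ arguments. It is independent of $Y_i$. By convexity and (6),

$$S(\psi_k)\preceq\mathbb E[\mathcal A_1\Gamma\mathcal A_1^*],\qquad \|S(\psi_k)\|_{\mathrm{HS}}\le C(C\kappa)^{2k-2}\gamma .$$

Consequently,

$$\Big\|S\Big(\sum_{k\ge2}U_k\Big)\Big\|_{\mathrm{HS}}\le C\gamma\sum_{k=2}^{q-1}(k/m)^k(C\kappa)^{2k-2}\le\frac{C\kappa^2\gamma}{m^2}.$$

Combine this with (9), using $S(A+B)\preceq2S(A)+2S(B)$ and $\|S(R)\|_{\mathrm{HS}}\le\mathbb E\|R\|_F^2$. This proves the second bound.

Finally, $\|\psi_k\|\le(C\kappa)^k$ by (6). Hence $\|\mathbb E(\sum_kU_k)^2\|\le\sum_{k=1}^{q-1}(C\kappa^2k/m)^k\le C\kappa^2/m$. Together with (9), this proves the third bound. ∎

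## Appendix C. Proofs for the test

### Proof of Theorem 3.3

By congruence, take $b_1=I$ and $b_2=B=\operatorname{diag}(\lambda_i)$. Let $\zeta_l,\zeta_l'$ be the normalized errors of $Z_l,Z_l'$. These four matrices are independent. Each satisfies $\|S(\zeta)\|_{\mathrm{HS}}\le s^2$ and $\|\mathbb E\zeta^2\|\le w^2$, where $s^2=C\gamma/n$ and $w^2=C\kappa^2/n\le1$. Expanding (2) gives

$$\begin{aligned}T-J={}&\operatorname{tr}[(B^{-1}-I)(\zeta_1+\zeta_2')]+\operatorname{tr}[(B-I)(\zeta_2+\zeta_1')]\\&+\operatorname{tr}(B^{-1/2}\zeta_1B^{-1/2}\zeta_2')+\operatorname{tr}(B^{1/2}\zeta_2B^{1/2}\zeta_1')-\operatorname{tr}(\zeta_1\zeta_1')-\operatorname{tr}(\zeta_2\zeta_2').\end{aligned}$$

Write $B^{\pm1/2}=I+\Delta$. For either sign, $\Delta$ is diagonal and $\|\Delta\|_F^2\le J$. Also $\mathbb E\|\Delta\zeta\|_F^2\le w^2J$. Every term above is a bounded combination of the following, with $\zeta,\zeta'$ independent.

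| Term | $L^2$ bound | Reason |
|---|---|---|
| $\operatorname{tr}(\Delta\zeta)$ | $s\sqrt J$ | $S(\zeta)\preceq s^2I$ |
| $\operatorname{tr}(\Delta^2\zeta)$ | $wJ$ | $\mathbb E\zeta_{ii}^2\le w^2$ and Minkowski's inequality |
| $\operatorname{tr}(\zeta\zeta')$ | $s^2$ | its second moment is $\operatorname{tr}[S(\zeta)S(\zeta')]$ |
| $\operatorname{tr}(\Delta\zeta\zeta')$ | $sw\sqrt J$ | conditioning on $\zeta$ |
| $\operatorname{tr}(\Delta\zeta\Delta\zeta')$ | $w^2J$ | Cauchy–Schwarz and independence |

Adding the bounds proves the inequality. The level follows from Chebyshev's inequality with $J=0$. ∎

### Upper bounds in Theorem 3.5

For (a), take $q=\lceil2\log_2p\rceil$ and $\alpha=1/16$. Suppose $d^2(b_1,b_2)\ge C\gamma/n$, with the constants large enough. Then the critical value is at most $J/2$, and $\mathbb E(T-J)^2\le J^2/64$. The Type II error is therefore at most $1/16$.

For (c), use the bound $\mathbb E\,d^2(\hat b_l,b_l)\le\operatorname{tr}\Gamma_l/n\le p\kappa^2/n$ for the sample Fréchet means. It holds in complete spaces of nonpositive curvature bounded below (Le Gouic et al., 2023). Reject when $d(\hat b_1,\hat b_2)>\theta/2$, and apply Markov's inequality. ∎

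### Proof of Proposition 4.1

Take $b_1=b_2=I$. Let $L=H_1^{-1}\bar Y_1-H_2^{-1}\bar Y_2$ for the first subsamples, and let $L'$ be its counterpart for the second. Put $\Sigma=S(L)$ and $\sigma=\|\Sigma\|_{\mathrm{HS}}$, so that $\sigma\ge\gamma/((1+\kappa)^2m)$. Inversion changes the sign of $Y$ and preserves $H$. Theorem 3.2 therefore gives

$$\big(\mathbb E(T-\langle L,L'\rangle)^2\big)^{1/2}\le C\kappa\gamma n^{-3/2}\le C\varepsilon\sigma,\qquad\varepsilon=\kappa^3/\sqrt n .$$

By the Berry–Esseen theorem, each nondegenerate linear functional of $L$ or $L'$ is within Kolmogorov distance $C\tau/\sqrt n$ of the normal law with the same mean and variance.

Given $L'$, the variance of $\langle L,L'\rangle$ is $v=\langle L',\Sigma L'\rangle$. In an eigenbasis of $\Sigma$, we have $v/\sigma^2=\sum_iw_i\chi_i^2$. The weights $w_i\ge0$ sum to one, and the $\chi_i$ are standardized coordinates of $L'$. If $v\le x\sigma^2$, the indices with $\chi_i^2\le2x$ carry weight at least $1/2$. Thus

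$$\mathbb P(v\le x\sigma^2)\le2\sum_iw_i\,\mathbb P(\chi_i^2\le2x)\le C(\sqrt x+\tau/\sqrt n).$$

Conditioning on $L'$ now shows that both probabilities $\mathbb P(\langle L,L'\rangle>\pm x\sigma)$ are within $C(\sqrt x+\tau/\sqrt n)$ of $1/2$. Also, $\mathbb P(|T-\langle L,L'\rangle|\ge x\sigma)\le C\varepsilon^2/x^2$. Take $x=\varepsilon^{4/5}$. ∎

## Appendix D. Lower bounds

### Lower bound in Theorem 3.5(a)

Let $X=e^{\pm a}I$ with probabilities $(1\pm\mu)/2$, where $a=\frac12\sqrt{\gamma/p}\le\kappa/2$. This law belongs to $\mathcal P(\kappa,\gamma)$ and has mean $e^{\mu a}I$. Compare the pairs $(\mu_1,\mu_2)=(0,0)$ and $(0,1/(2\sqrt n))$. Their chi-square divergence is at most $e^{1/4}-1$. The second pair has squared separation $\gamma/(16n)$. ∎

### A product construction

Consider a Hadamard surface with a reflection that fixes a unit-speed geodesic $x(s)$. Let $y_\pm$ be mirror images, and let $\rho(s)$ be their distance from $x(s)$. For $\beta\ge0$ and $|t|\le k$, define

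$$P_t=\frac1{1+\beta}\Big[\frac{1+t/k}2\delta_{x(k)}+\frac{1-t/k}2\delta_{x(-k)}+\frac\beta2(\delta_{y_+}+\delta_{y_-})\Big].$$

By symmetry, its Fréchet mean is $x(s)$, where

$$G(s):=s+\beta\rho(s)\rho'(s)=t .$$

The function $G$ is strictly increasing, and in all our examples $G(0)=0$. Each group has its own $\beta$ and $y_\pm$, and hence its own function $G_l$. A pair $(t_1,t_2)$ is *null* if it equals $(G_1(s),G_2(s))$ for a real $s$.

The likelihood ratio of the two samples relative to the null pair $(0,0)$ is

$$\mathcal L(t_1,t_2)=\prod_{l,j}(1+t_l\epsilon_{lj}/k).$$

Under $(0,0)$, the $\epsilon_{lj}\in\{0,\pm1\}$ are independent and centered. For complex $t_1,t_2$, therefore,

$$\|\mathcal L(t_1,t_2)\|_{L^2}^2\le\exp\big(n(|t_1|^2+|t_2|^2)/k^2\big). \tag{10}$$

The data will consist of $r$ independent coordinates of this form, each with its own pair.

**Lemma D.1.** *Let $t_*$ be a pair whose means are at distance $\delta$. Let $\Lambda$ be a real signed measure on null pairs, of total mass one, with*

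$$\|\Lambda\|\le M,\qquad\Big\|\mathcal L(t_*)-\int\mathcal L\,d\Lambda\Big\|_{L^2}\le\varepsilon .$$

*If $\min(r/M,\sqrt r/\varepsilon)\ge400$, then the minimax squared separation on the product is at least $\frac18\delta^2\min(r/M,\sqrt r/\varepsilon)$.*

*Proof.* Put $w=\frac14\min(1/M,1/(\varepsilon\sqrt r))$. Let $\pi_0$ be $w\Lambda_+$, and let $\pi_1$ be $w\Lambda_-$ plus mass $w$ at $t_*$. Complete both to probability measures by adding mass at $(0,0)$. The added masses are equal and exceed $1/2$.

The mixture density under $\pi_0$ is thus at least $1/2$. The chi-square divergence between the mixtures is at most $2w^2\varepsilon^2\le1/(8r)$. Draw the $r$ pairs independently. The total variation distance between the resulting laws of the data is at most $\frac12(e^{1/8}-1)^{1/2}<0.2$.

Under $\pi_0^{\otimes r}$ the null hypothesis holds. Under $\pi_1^{\otimes r}$, at least $rw/2$ pairs equal $t_*$, except with probability $4/(rw)\le0.04$. At squared separation $rw\delta^2/2$, the errors of any test therefore sum to more than $3/4$. ∎

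To use this in $\mathrm{SPD}_p$, take $r=\lfloor p/2\rfloor$ diagonal $2\times2$ blocks of determinant one, and append a $1$ if $p$ is odd. With the distance $\|\log(A^{-1/2}BA^{-1/2})\|=d(A,B)/\sqrt2$, each block is a hyperbolic plane of curvature $-1$. The Karcher equation splits over the blocks.

Take $k=\kappa/2$. Place $y_\pm$ on the perpendicular through $x(0)$, at distance $\operatorname{arccosh}\lambda\le k$. Then

$$\cosh\rho(s)=\lambda\cosh s. \tag{11}$$

The support and the mean lie within distance $k$ of $x(0)$, so $\|Y\|\le\kappa$. Each block has Fréchet variance at most $2k^2$. By independence, the product law belongs to $\mathcal P(\kappa,\sqrt p\,\kappa^2)$.

### A common complex root

**Lemma D.2.** *In the setting of Theorem 3.5(b), $\theta_*^2\ge p^{1/2+c}$.*

*Proof.* Take

$$u_1=1,\quad u_2=10,\qquad \lambda_l=\sqrt2\cosh u_l,\qquad\beta_l=\frac{3\pi\tanh u_l}{4u_l},\qquad s_*=\frac{3\pi i}4 .$$

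The function $\cosh$ maps the half-strip $\{\operatorname{Re}s>0,\ 0<\operatorname{Im}s<\pi\}$ conformally onto the upper half-plane. Thus (11) continues $\rho_l$ from the positive real axis to a holomorphic self-map of the half-strip.

At the boundary point $s_*$, we have $\lambda_l\cosh s_*=-\cosh u_l$. Hence $\rho_l(s_*)=u_l+i\pi$. Since $\sinh(u_l+i\pi)\ne0$, the continuation extends across $s_*$, with $\rho_l'(s_*)=-i\coth u_l$. Therefore

$$G_l(s_*)=\frac{3\pi i}4+\frac{3\pi}{4u_l}(u_l+i\pi)(-i)=\frac{3\pi^2}{4u_l},$$

which is real. Put $t_*=(3\pi^2/4,\,3\pi^2/40)$.

This pair is not null. We have $\beta_1<2$, $\rho_1(1)<2$ and $\rho_1'(1)\le1$, so $G_1(1)<5<3\pi^2/4$. The first mean therefore has $s>1$. Since $G_2(s)\ge s$ for $s\ge0$, the second has $s<3/4$. Thus $\delta\ge1/4$.

The coordinates of $t_*$, the numbers $\operatorname{arccosh}\lambda_l$, and the values of $G_l$ on $E=[1,2]$ are all below $11$. The construction is therefore admissible for $\kappa\ge25$.

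Fix a thin connected neighborhood $\Omega$ of $E\cup[1,s_*]$ on which both $G_l$ are holomorphic and bounded. The two-constants theorem (Ransford, 1995, §4.3) gives an absolute $\omega\in(0,1)$ such that every bounded holomorphic $h$ on $\Omega$ satisfies

$$|h(s_*)|\le\big(\sup_E|h|\big)^\omega\big(\sup_\Omega|h|\big)^{1-\omega}\le\eta^{-1/\omega}\sup_E|h|+\eta\sup_\Omega|h|,\qquad0<\eta<1 .$$

Apply the Hahn–Banach theorem on $C(E)\oplus H^\infty(\Omega)$, normed by the right side. It yields a complex measure $\Lambda_0$ on $E$ with

$$\|\Lambda_0\|\le\eta^{-1/\omega},\qquad\Big|h(s_*)-\int h\,d\Lambda_0\Big|\le\eta\sup_\Omega|h|\quad\text{for all such }h. \tag{12}$$

Duality and analytic continuation are combined in a related way by Polyanskiy, Suresh and Wu (2017).

Apply (12) to $h(s)=\mathbb E_0[\phi\,\mathcal L(G_1(s),G_2(s))]$, where $\phi$ is real with unit $L^2$ norm. By (10), $\sup_\Omega|h|\le e^{Cn/\kappa^2}$. This function is real on $E$ and at $s_*$, so we may replace $\Lambda_0$ by its real part. Push that measure forward to the null pairs. Taking $h=1$ in (12) shows that its total mass is within $\eta$ of one, and we correct the difference at $(0,0)$.

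The resulting $\Lambda$ has $M\le2\eta^{-1/\omega}$ and $\varepsilon\le2\eta e^{Cn/\kappa^2}$. Choose $\eta=r^{-\omega/4}$. If $n\le c\kappa^2\log p$ with $c$ small, then $M\le2r^{1/4}$ and $\varepsilon\le2r^{-\omega/8}$. Lemma D.1 gives $\theta_*^2\ge c\,r^{1/2+\omega/8}$. ∎

### Extrapolation along a line

The remaining bounds use moment matching, as in tests of positivity (Juditsky and Nemirovski, 2002; Blanchard, Carpentier and Gutzeit, 2018).

**Lemma D.3.** *For an integer $K\ge2$ and $A>0$, there is a signed measure $\Lambda$ on $[0,A]$, of total mass one and with $\|\Lambda\|\le9$, such that*

$$\Big\|h(-2A/K^2)-\int h\,d\Lambda\Big\|\le C4^{-K}\sup_{|z|\le4A}\|h(z)\|$$

*for every entire Hilbert-space-valued function $h$.*

*Proof.* Use the Lagrange weights for extrapolation from the $K+1$ Chebyshev extrema of $[0,A]$. Their signs alternate, so their absolute sum is $\cosh(K\operatorname{arccosh}(1+4/K^2))\le\cosh\sqrt8<9$. The formula is exact for the Taylor polynomial of degree $K$. Cauchy's estimate bounds the Taylor remainder on $|z|\le A$. ∎

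*Proof of the lower bound in Theorem 3.5(c).* Put $A=\kappa/(10\sqrt n)$, $K=\lceil\log p\rceil$ and $s_0=A/K^2$. The assumption on $n$ gives $s_0\ge\log p$.

For the first group take $\beta=0$, so that $G_1(s)=s$. For the second take $\beta=1$ and $\lambda=e^A$. For $s>0$, equation (11) gives $|\rho-s-A|\le e^{-2s}$ and $\tanh s\le\rho'\le1$. Hence

$$|G_2(s)-2s-A|\le CAe^{-2s_0}\qquad\text{on }[s_0,s_0+A].$$

All these parameters are admissible for $p\ge p_0$.

Apply Lemma D.3 to $h(z)=\mathcal L(z+s_0,\,2z+2s_0+A)$. The extrapolated pair is $t_*=(-s_0,A-2s_0)$. Its first mean is at $-s_0$ and its second is at a positive $s$, so $\delta\ge s_0$.

By (10) and Cauchy's estimate, $\mathcal L$ is bounded by $C$ and is $(C/A)$-Lipschitz in $L^2$ for $|t_l|\le20A$. Moving the interpolation points onto the exact null curve therefore costs at most $Ce^{-2s_0}$. Thus $M\le9$ and $\varepsilon\le C/p$. Lemma D.1 gives

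$$\theta_*^2\ge c\,p\,s_0^2\ge\frac{c\,p\kappa^2}{n\log^4p}. \qquad ∎$$

*Proof of Theorem 3.5(b).* In the range of (c), we have $\theta_*^2/(\gamma/n)\ge c\sqrt p/\log^4p$. Outside that range, $\gamma/n\le C\sqrt p\log^6p$, and Lemma D.2 applies. In both cases the ratio exceeds a fixed positive power of $p$ for $p\ge p_0$. ∎

*Proof of Proposition 3.6.* Give $\mathbb R^2$ the metric $ds^2+f(s)^2dz^2$, where $f=1$ for $s\le0$ and $f=\cosh s$ for $s\ge0$. This glues a flat half-plane to a hyperbolic one along a geodesic. Let the axis be $z=0$, take $k=1$, and put $y_\pm$ at $(s,z)=(0,\pm1)$.

Take $\beta=0$ for the first group and $\beta=1$ for the second. Then $G_1(s)=s$, and $G_2(s)=2s$ for $s\le0$. For $0<s\le1/10$, we have $\rho\ge1$ and

$$G_2(s)=s+\rho\coth\rho\,\tanh s\ge2.3s .$$

Apply Lemma D.3 to $h(z)=\mathcal L(-z,-2z)$, with $A=1/(10\sqrt n)$ and $K=\lceil\log r\rceil$. All interpolation pairs are null. The extrapolated pair is $(2A/K^2,4A/K^2)$, and its means are more than $A/(4K^2)$ apart.

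Now smooth the metric. Keep $f=1$ on $s\le0$ and solve $f''=\chi f$, where the smooth function $\chi$ increases from $0$ to $1$ on a short interval $[0,\eta]$. The surface is Hadamard, with curvature $-\chi\in[-1,0]$. The flat half-plane remains convex, so the null pairs remain exactly null. As $\eta\to0$, distances converge locally uniformly, and hence the means converge. For small $\eta$, we still have $\delta\ge A/(4K^2)$.

Lemma D.1, with $M\le9$ and $\varepsilon\le C/r$, gives the stated separation on the product of $r$ copies. Each factor has Fréchet variance at most $1$, so $\|\Gamma\|_{\mathrm{HS}}\le\sqrt r$. In each factor the data lie within distance $2$ of the mean. Hessian comparison then gives the bounds $1$ and $2\coth2<3$. ∎
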